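# MINIMAX RATES FOR REGRESSION MEANS OF BOUNDED VARIATION UNDER NORMAL MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a regression mean of bounded variation can be estimated when the explanatory variable is measured with normal error of known variance. The design density is assumed to be bounded above and away from zero on a compact interval. If that density is unknown, and the experimental error is sub-exponential and independent of the explanatory variable, the minimax mean integrated squared error is of exact order $1/(\log n\,\log\log n)$. The lower bound comes from a pair of chirps. It holds even for noise-free responses and for smooth designs arbitrarily close to uniform. If the experimental error is only assumed to have conditional mean zero, the order is $\log\log n/\log n$. If the design is known, and the experimental error is independent with a known ordinary smooth distribution, the order is $(\log\log n/\log n)^2$. We give the corresponding orders for every $L_q$ loss with $q<\infty$.

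**Key words and phrases:** Bounded variation, Chebyshev polynomial, chirp, deconvolution, errors in variables, Green function, minimax lower bound, moment matching.

## 1. Introduction

This paper starts from the closing remark of Hall, Penev and Tran (2018), who proved consistency of a wavelet estimator of an erratic regression mean and left convergence rates open. Their data are independent copies $(W_i,Y_i)$, $1\le i\le n$, of

$$W=X+U,\qquad Y=g(X)+V. \tag{1.1}$$

Here $X$, $U$ and $V$ are independent, and only the distribution of $U$ is known. The variables $X$ and $V$ are compactly supported, and $g$ is of bounded variation. Their theorem also requires that the density $f$ of $X$ be estimable at a polynomial rate.

We ask how far that consistency result can be improved when $U$ is allowed to be normal. Two features of their setting turn out to matter. First, their explained sum of squares fits only $E(Y|W)$, although the independence of $V$ and $X$ puts information about $g$ into the higher conditional moments as well. Second, their design is unknown, whereas Chesneau (2010) took it to be uniform. Table 1 gives the effect of each feature. Throughout,

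$$\lambda_n=\frac{\log\log n}{\log n}.$$

Table 1. Exact order of the minimax value of $E\int|\hat g-g|^q$, $1\le q<\infty$, for normal $U$ and the classes of Section 2.1.

| Experimental error | Design | Order |
|---|---|---|
| Conditional mean zero | Unknown, or known uniform | $\lambda_n$ |
| Independent | Unknown | $\lambda_n(\log\log n)^{2-2q}$ |
| Independent, known, ordinary smooth | Known | $\lambda_n^q$ |

The middle row is our main result. Its lower bound holds for every distribution of $V$, including $V\equiv0$. With noise-free responses, therefore, ignorance of the design multiplies the integrated squared error by almost a full factor of $\log n$. Its upper bound holds for every known sub-exponential distribution of $U$, with no condition on Fourier transforms and no preliminary estimator of $f$.

Optimal rates for (1.1) go back to Fan and Truong (1993), who treated smooth $g$ and $f$. Comte and Taupin (2007) gave adaptive bounds for a ratio estimator, in terms of the smoothness of $f$ and $gf$. Bounded variation classes were studied by del Álamo and Munk (2020) for linear inverse problems in white noise, where there is no design to estimate.

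Powers of $\lambda_n$ are familiar from deconvolution with compact support; see Meister (2007), Wu and Yang (2020) and, for uncoupled monotone regression, Rigollet and Weed (2019). We take from that literature the reduction to about $1/\lambda_n$ moments, and the first row of Table 1 is a fairly direct application of it. Independence has been used to identify models with unknown error distributions by Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022), and our elimination of the distribution of $V$ is in the same spirit. To our knowledge, the rates in the second and third rows are new.

The factor $(\log\log n)^{2-2q}$ comes from potential theory. The relation between the gaps of a real set and the growth of its Green function was studied by Benedicks (1980), Carleson and Totik (2004) and Carroll and Gardiner (2008). We need quantitative forms of this relation for sets with a given number of gaps, and we prove them directly.

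Section 2 defines the estimators, Section 3 constructs the least favourable pair, and Section 4 states the theorems. All proofs are in the Supplementary Materials that follow.

## 2. Methodology

### 2.1. Classes of models

Fix $b\in(0,1/2)$ and $B\ge2$, and define three classes.

- $\mathcal G$ consists of the functions on $[-1,1]$ with $\sup|g|\le1$ and total variation at most 1.
- $\mathcal F$ consists of the densities on $[-1,1]$ with $b\le f\le1/b$.
- $\mathcal V$ consists of the distributions with $E(V)=0$ and $E|V|^j\le j!B^j$ for all $j\ge1$.

We always assume that $U$ is independent of $(X,V)$ and has a known distribution, with $E|U|^j\le j!B_U^j$ for some $B_U$ and all $j\ge1$. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the unknown parameters.

### 2.2. Fitting joint moments

Define polynomials $H_l$ by $\sum_lH_l(w)t^l=e^{tw}/E(e^{tU})$, so that $E\{H_l(x+U)\}=x^l/l!$. Let $k=\lfloor1/(20\lambda_n)\rfloor$. For $0\le l,j\le k$,

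$$\hat\theta_{lj}=\frac1n\sum_{i=1}^nH_l(W_i)\frac{Y_i^j}{j!}\quad\text{is unbiased for}\quad\theta_{lj}=\frac{E(X^lY^j)}{l!\,j!}.$$

When $V$ is independent of $X$, the array $\theta$ is a function of the triple $\xi\in\mathcal F\times\mathcal G\times\mathcal V$. Fix a sequence of triples whose arrays are dense among all such arrays. Take the first triple for which

$$\max_{l,j\le k}|\theta_{lj}(\xi)-\hat\theta_{lj}|<2n^{-1/4}, \tag{2.1}$$

and let $\hat g$ be its regression mean. If there is no such triple, put $\hat g=0$.

### 2.3. Fitting level sets

A second estimator is available under the following conditions.

**Assumption A1.** (a) $V$ is independent of $X$ and has a known distribution, with $|E(e^{itV})|\ge c(1+|t|)^{-\beta}$ for some $\beta\ge0$ and all real $t$; (b) $f$ lies in a nonempty class $\mathcal F_0\subset\mathcal F$, and there is an estimator with $E\int|\hat f-f|\le Cn^{-\alpha}$ uniformly over $\mathcal F_0\times\mathcal G$, where $\alpha>0$.

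Part (a) allows $V\equiv0$. Part (b) holds if $f$ is known, and it is a uniform version of the condition on $\hat f$ in Hall, Penev and Tran (2018).

Let $L$ be a probability density with finite first absolute moment whose Fourier transform vanishes outside $[-1,1]$. Put $h=n^{-1/(2\beta+4)}$, let $\chi$ be the convolution of $h^{-1}L(\cdot/h)$ with the indicator of $(0,3]$, and define

$$\psi(u)=\frac1{2\pi}\int e^{-itu}\frac{\chi^{Ft}(t)}{E(e^{-itV})}\,dt,\qquad \hat m_l(y)=\frac{l!}n\sum_{i=1}^nH_l(W_i)\psi(Y_i-y),$$

where $\chi^{Ft}(t)=\int e^{itu}\chi(u)\,du$. Then $E\{\psi(u+V)\}=\chi(u)$. Hence, for $|y|\le1$, $\hat m_l(y)$ estimates $m_l(y)=\int x^lI\{g(x)>y\}f(x)\,dx$.

Take $k=\lfloor\gamma/\lambda_n\rfloor$ with $\gamma>0$ small. Let $\tilde g$ be the first member of a fixed $L_1$-dense sequence in $\mathcal G$ that minimises, to within $1/n$,

$$S(g)=\sum_{l=0}^k\int_{-1}^1\Big|\hat m_l(y)-\int x^lI\{g(x)>y\}\hat f(x)\,dx\Big|\,dy. \tag{2.2}$$

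Both estimators serve to establish rates, and we make no claim about their computation.

## 3. A Least Favourable Chirp

We use the theorem of Hobby and Rice (1965): given $N$ integrable functions on an interval, some function with values $\pm1$ and at most $N$ sign changes is orthogonal to all of them.

For a large integer $k$, put

$$N=\lceil(\log k)^2\rceil,\qquad w=\frac{c_1N}k,\qquad\kappa=\frac{\kappa_0}{\log k},\qquad\ell(x)=w+\kappa|x|.$$

Let $s$ vanish outside $(-w,w)$, take the values $\pm1$ inside it with at most $N$ sign changes, and be orthogonal to all polynomials of degree less than $N$.

Define $x_0=w$ and $x_{j+1}=x_j+\ell(x_j)$. The intervals $\pm(x_j,x_{j+1})$ with $x_{j+1}\le1$ are called *blocks*, and are even or odd according to the parity of $j$. Their lengths grow by the factor $1+\kappa$, so there are $O\{(\log k)^2\}$ of them.

**Proposition 1.** *There are absolute constants $c_1,\kappa_0>0$ for which the following holds when $k$ is large. There exist $C^\infty$ functions $u_e$ and $u_o$, supported in the even and the odd blocks respectively, such that*

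$$\int Pu_e=\int Pu_o=\int Ps$$

*for every polynomial $P$ of degree at most $k$. For each $r\ge0$, their $r$th derivatives are bounded by $C_rk^{4r+4}2^{-N}$.*

Put $\delta=c/(\log k)^2$. Let $g_0=\delta$ on the even blocks and on $\{s=1\}$. Let $g_1=\delta$ on the even blocks and on $\{s=-1\}$. Both functions vanish elsewhere, and both lie in $\mathcal G$ if $c$ is small. They are square-wave chirps that differ only on $(-w,w)$, and

$$\int|g_0-g_1|^q=2w\delta^q\asymp k^{-1}(\log k)^{2-2q}. \tag{3.1}$$

Take the designs $f_0=1/2$ and $f_1=(1+u_e-u_o)/2$. For large $k$, $f_1$ is a density, and $f_1-f_0$ tends to zero together with each of its derivatives. Almost everywhere,

$$\begin{aligned}f_1I(g_1=\delta)-f_0I(g_0=\delta)&=(u_e-s)/2,\\ f_1I(g_1=0)-f_0I(g_0=0)&=(s-u_o)/2.\end{aligned} \tag{3.2}$$

Both right-hand sides are orthogonal to all polynomials of degree at most $k$. Thus a very small change in the design on the blocks conceals the reversal of the pattern at the centre.

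## 4. Theoretical Properties

In the theorems, $1\le q<\infty$, $n$ is sufficiently large, and normal means $N(0,\sigma^2)$ with $\sigma>0$ fixed. Write $\mathcal F_{r,\epsilon}$ for the $C^\infty$ densities $f$ on $[-1,1]$ such that $f-1/2$ and its first $r$ derivatives are bounded in absolute value by $\epsilon$.

**Theorem 1.** *Let $V$ be independent of $X$.*

*(a) The estimator at (2.1) satisfies*

$$\sup_{\mathcal F\times\mathcal G\times\mathcal V}E\int_{-1}^1|\hat g-g|^q\le C\,\frac{(\log\log n)^{3-2q}}{\log n}.$$

*(b) Let $U$ be normal and let $V$ have any known distribution. For each $r\ge0$ and $\epsilon>0$, every estimator $\check g$ satisfies*

$$\sup_{\mathcal F_{r,\epsilon}\times\mathcal G}E\int_{-1}^1|\check g-g|^q\ge c\,\frac{(\log\log n)^{3-2q}}{\log n}.$$

**Remark 1.** The designs in (b) are continuous and of bounded variation on their support, as Hall, Penev and Tran (2018) require. The bound $f\ge b$ in (a) is an addition to their assumptions, as is the moment condition on $U$. Some lower bound on $f$ is needed for a uniform rate: if $f$ may be arbitrarily small on $[0,1]$, then $g=0$ cannot be distinguished from the indicator of that interval.

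The next result shows what is lost by using only the conditional mean.

**Theorem 2.** *Let $U$ be normal.*

*(a) Replace the independence of $V$ and $X$ by $E(V|X)=0$, keeping the marginal distribution of $V$ in $\mathcal V$. Then the minimax value of $E\int|\check g-g|^q$ over $\mathcal G$ and these errors is of exact order $\lambda_n$, whether $f$ ranges over $\mathcal F$ or is known to be uniform.*

*(b) Let $f$ be uniform, and let $V$ be independent of $X$ with mean zero and finite positive variance. Every estimator $\check g(x)=a_0(x)+\sum_ia_i(x)Y_i$, with weights depending on the data only through $W_1,\dots,W_n$, satisfies $\sup_{\mathcal G}E\int(\check g-g)^2\ge c\lambda_n$.*

**Remark 2.** Part (b) covers deconvolution kernel estimators and the matrix-regularised explained sum of squares estimator, provided their tuning parameters do not depend on the responses. These miss the minimax rate by a factor of order at least $(\log\log n)^2$. Cross-validated and constrained versions are nonlinear, so (b) does not apply to them. By (a), however, a uniform bound for them that rests only on $E(V|X)=0$ cannot be of smaller order than $\lambda_n$.

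**Theorem 3.** *If Assumption A1 holds and $\gamma=\gamma(q,\alpha,\beta)$ is small enough, the estimator at (2.2) satisfies*

$$\sup_{\mathcal F_0\times\mathcal G}E\int_{-1}^1|\tilde g-g|^q\le C\lambda_n^q.$$

*If $U$ is normal, every estimator has maximum risk at least $c\lambda_n^q$ over $\mathcal F_0\times\mathcal G$.*

**Remark 3.** For $0<q<1$ the order is $\lambda_n^q$ in all three rows of Table 1. The upper bound follows from the case $q=1$ by Hölder's inequality. The lower bound follows from the pair used for Theorem 3.

Our upper bounds remain valid for ordinary smooth $U$ such as the Laplace, but we do not claim that they are sharp there. Nor do we determine the exact order for $q>1$ when $f$ is known and both errors are normal.

## Supplementary Materials

### S1. Facts from potential theory

Let $E$ be a finite union of nondegenerate compact intervals, $|E|$ its length, and $\|\cdot\|_E$ the supremum norm on $E$. Let $G_E$ be the Green function of its complement with pole at infinity, extended by zero on $E$. This function is continuous, subharmonic, symmetric about the real axis and harmonic off $E$, and it increases when $E$ shrinks. If $\rho_E$ is the equilibrium measure, then

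$$G_E(z)=\int\log|z-t|\,d\rho_E(t)-\log\operatorname{cap}E,\qquad\operatorname{cap}E\ge|E|/4. \tag{S.1}$$

The Bernstein–Walsh inequality states that $|P(z)|\le\|P\|_E\exp\{kG_E(z)\}$ if $P$ has degree at most $k$. See Ransford (1995).

Let $T$ be the Chebyshev polynomial of degree $m$ for $E$, scaled so that $\|T\|_E=1$, and put $E^*=T^{-1}([-1,1])$. We use the following results of Christiansen, Simon and Zinchenko (2017, Theorems 2.1–2.4).

- The set $E^*$ contains $E$ and lies in its convex hull.
- It is a union of $m$ intervals, called bands, each mapped monotonically onto $[-1,1]$ by $T$.
- Each gap of $E$ meets at most one band.
- On a band, $T=\cos\vartheta$ with $|\vartheta'|=m\omega$. Here $\omega$ is the upward normal derivative of $G_{E^*}$, which equals $\pi$ times the equilibrium density.

### S2. Proof of Proposition 1

Fix a parity, and let $E$ be the union of the closed middle thirds of the blocks of that parity. Write $G=G_E$. Since $|E|\to1/3$, (S.1) bounds $G$ by an absolute constant on the unit disc. For large $k$ we have $w\ge3/k$, and hence $\kappa\log(1/w)\le\kappa_0$.

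*Step 1: $G(z)\le C_2w$ for $|z|\le4w$, with $C_2$ absolute.*

If $t$ is real and $|t|\le1/2$, the interval $[t-4\ell(t),t+4\ell(t)]$ contains a block of each parity with length at least $\ell(t)$. It therefore contains a segment of $E$ with length $\ell(t)/3$. In the disc $|z-t|<8\ell(t)$, the harmonic measure of this segment at $t$ is bounded below by an absolute constant. Since $G$ vanishes on the segment, there is an absolute $\rho<1$ such that

$$G(t)\le\rho\max_{|z-t|\le8\ell(t)}G(z). \tag{S.2}$$

On the half-disc $D=\{z=x+iy:|z|\le3/4,\ y\ge0\}$, define

$$\Gamma(z)=\operatorname{Re}\{iz\log(-iz)\}=y\log(1/|z|)+|x|\,|\arg(-iz)|,$$

$$\Psi(z)=y+x^2-y^2+C_0\{w+\kappa\Gamma(z)\}.$$

We have $0\le\Gamma(z)\le y\log(1/y)+\pi|x|/2$, and $\Gamma(t)=\pi|t|/2$ for real $t$. The function $\Psi$ is positive and continuous on $D$ and harmonic inside it. Moreover $\Psi(z)\ge|z|^2/3$, and $\Psi(t)\ge C_0\ell(t)$ for real $t$.

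Let $|t|\le1/2$, $\ell=\ell(t)$, $y\ge0$ and $|z-t|\le8\ell$. For large $k$, $z\in D$ and

$$\Gamma(z)-\Gamma(t)\le8\ell\Big(\log\frac1{8\ell}+\frac\pi2\Big)\le8\ell\log\frac1w.$$

Consequently

$$\Psi(z)\le\Psi(t)+24\ell+8C_0\kappa_0\ell\le(1+24/C_0+8\kappa_0)\Psi(t).$$

Choose $C_0$ and $\kappa_0$ so that the last factor is less than $1/\rho$.

Put $M=\max_DG/\Psi$. By the maximum principle, $G-M\Psi$ attains its maximum value, zero, on the boundary of $D$. It cannot do so at a real $t$ with $|t|\le1/2$, because (S.2) gives $G(t)<M\Psi(t)$ there. It therefore does so at a point where $\Psi\ge1/12$, and $M$ is bounded by an absolute constant. Finally, $\Psi(z)\le Cw$ for $|z|\le4w$, because $\kappa\log(1/w)\le\kappa_0$. This proves Step 1.

*Step 2: duality.*

Take $c_1=(\log2)/C_2$, and let $P$ have degree at most $k$. The Bernstein–Walsh inequality gives $|P(z)|\le2^N\|P\|_E$ for $|z|\le4w$. By Cauchy's estimates, on $[-w,w]$ the polynomial $P$ differs from its Taylor polynomial of degree $N-1$ by at most $(4/3)2^{-N}\|P\|_E$. Hence

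$$\Big|\int Ps\Big|\le2^{-N}\|P\|_E.$$

Let $\zeta$ be a fixed even $C^\infty$ density on $[-1,1]$, rescaled to have support in $[-k^{-4},k^{-4}]$. Each component of $E$ has length at least $1/k$, so Markov's inequality gives $\|P^{(j)}\|_E\le(2k^3)^j\|P\|_E$. By Taylor expansion,

$$\|P*\zeta-P\|_E\le(e^{2/k}-1)\|P\|_E\le\tfrac12\|P\|_E.$$

Thus $|\int Ps|\le2^{1-N}\|P*\zeta\|_E$. The Hahn–Banach and Riesz theorems provide a signed measure $\nu$ on $E$, of total variation at most $2^{1-N}$, with $\int Ps=\int(P*\zeta)\,d\nu$ for all such $P$. The function $\nu*\zeta$ has the required moments, support and derivative bounds. ∎

### S3. Proofs of the lower bounds

In this section $U$ is normal and $k=\lceil6/\lambda_n\rceil$. The following moment-matching argument is standard; see, for example, Wu and Yang (2020).

**Lemma 1.** *Consider two distributions of $(X,Z)$, with $|X|\le1$ and $Z$ in a common two-point set. Suppose that they give the same value to $E\{X^lI(Z=z)\}$ for all $l\le k$ and both $z$. Then the total variation distance between the corresponding $n$-samples of $(X+U,Z)$ is $O(1/n)$.*

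*Proof.* Fix $z$. Let $\nu$ be the difference between the two measures $P(X\in\cdot\,,Z=z)$, and let $\nu_j$ be its moments. Then $|\nu_j|\le2$, and $\nu_j=0$ for $j\le k$. Expanding $(\nu*f_U)/f_U$ in Hermite polynomials gives

$$\Big(\int|\nu*f_U|\Big)^2\le\int\frac{(\nu*f_U)^2}{f_U}=\sum_{j>k}\frac{\nu_j^2}{\sigma^{2j}j!}\le n^{-4}$$

for large $n$. Sum the resulting $L_1$ bounds over $z$ and over the $n$ observations. ∎

Adding an independent $V$ to $Z$ cannot increase the distance. If two such models have regression means $g_0$ and $g_1$, Le Cam's two-point argument bounds the maximum risk below by $c\int|g_0-g_1|^q$.

*Theorem 1(b).* Apply Lemma 1 to the two models of Section 3, with $Z=g_i(X)$. Its hypothesis holds by (3.2), and (3.1) gives the rate.

*Theorem 3.* Fix $f\in\mathcal F_0$. By the Hobby–Rice theorem there is a function $s_1$ on $[-1,1]$, with values $\pm1$ and at most $k+1$ sign changes, that is orthogonal to $x^lf$ for all $l\le k$. The functions $\pm s_1/(2k+2)$ lie in $\mathcal G$ and satisfy the hypothesis of Lemma 1. They differ by $1/(k+1)$ everywhere, which gives the bound $c\lambda_n^q$.

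*Theorem 2(a).* Let $f$ be uniform. Put

$$p(t)=\cos(3kt)\Big\{\frac{\sin(kt/2)}{k\sin(t/2)}\Big\}^2,\qquad g_1(\cos t)=\frac{p(t-\pi/2)-p(t+\pi/2)}{8\pi}\quad(0\le t\le\pi).$$

The numerator of $g_1(\cos t)$ is a sine polynomial with frequencies between $2k+1$ and $4k-1$. If $P$ has degree at most $k$, then $P(\cos t)\sin t$ is a sine polynomial of degree at most $k+1$. Hence $\int Pg_1=0$.

Bernstein's inequality in $L_1$ gives $\int_0^{2\pi}|p'|\le4k\int_0^{2\pi}|p|\le8\pi$, so $g_1\in\mathcal G$. Also $g_1(\cos t)\ge1/(16\pi)$ when $|t-\pi/2|\le1/(6k)$, so $\int|g_1|^q\ge c/k$. Take $g_0=0$, and in model $i$ let $Y=\pm1$ with conditional mean $g_i(X)$. Then $|V|\le2$, and Lemma 1 applies with $Z=Y$.

*Theorem 2(b).* Conditioning on the $W_i$ shows that the risk is

$$E\int\Big[a_0+\sum_ia_iE\{g(X_i)|W_i\}-g\Big]^2+E\sum_i\operatorname{var}(Y_i|W_i)\int a_i^2.$$

The first term is the same as in the binary model just used. The conditional variances are at most 1 in that model, and at least $\operatorname{var}V$ in the present one. The risk is therefore at least $\min(1,\operatorname{var}V)$ times the risk in the binary model. ∎

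### S4. Proof of Theorem 1(a)

Here $k=\lfloor1/(20\lambda_n)\rfloor$, so $n^{-1/4}\le k^{-5k}$. We use two elementary bounds.

- If a power series has constant term 1 and $j$th coefficient bounded by $C^j$, its reciprocal has $j$th coefficient bounded by $(2C)^j$.
- If $P$ has degree at most $k$, the absolute values of its coefficients sum to at most $C^k\|P\|_{[-1,1]}$.

The moment assumptions imply that $E(W^j/j!)^4$ and $E(Y^j/j!)^4$ are at most $C^j$. With the first bound and the Cauchy–Schwarz inequality, this gives $\operatorname{var}\hat\theta_{lj}\le C^k/n$. Since $C^k=n^{o(1)}$, we have $\max|\hat\theta_{lj}-\theta_{lj}|\le n^{-1/4}$ with probability at least $1-n^{-1/3}$.

On that event a triple satisfying (2.1) exists. The true triple $(f_0,g_0,V_0)$ and the selected triple $(f_1,g_1,V_1)$ then satisfy

$$\max_{l,j\le k}|\theta^0_{lj}-\theta^1_{lj}|\le3k^{-5k}. \tag{S.3}$$

Write $\Delta=g_0-g_1$. The loss is bounded, so it suffices to prove that (S.3) implies

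$$\int|\Delta|^q\le Ck^{-1}(\log k)^{2-2q}. \tag{S.4}$$

**Lemma 2.** *If (S.3) holds for $j=0$ and $j=1$, then $\int|\Delta|\le C/k$.*

*Proof.* Let $m$ be the largest odd integer not exceeding $k/4$. Put $K(u)=m\{T_m(u/2)/(mu/2)\}^4$, where $T_m$ is the classical Chebyshev polynomial. Then $K$ is a polynomial of degree at most $k$. It satisfies $0\le K(u)\le Ck(1+k|u|)^{-4}$ on $[-2,2]$, and $K(u)\ge ck$ for $|u|\le1/k$. Define

$$\bar g_i(x)=\frac{\int K(z-x)g_i(z)f_i(z)\,dz}{\int K(z-x)f_i(z)\,dz},\qquad|x|\le1.$$

The denominators are at least $c$, so (S.3) gives $|\bar g_0-\bar g_1|\le C^kk^{-4k}$. Since $g_i$ has total variation at most 1,

$$\int|\bar g_i-g_i|\le C\iint K(z-x)|g_i(z)-g_i(x)|\,dz\,dx\le C\int_{-2}^2|u|K(u)\,du\le\frac Ck.\qquad∎$$

The next lemma removes the unknown distributions of $V_0$ and $V_1$.

**Lemma 3.** *Let $R$, $Q$ and $\phi$ be polynomials of degree at most $k$, bounded in absolute value by $e^k$ on $[-1,1]$. Put*

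$$L_{ii'}=\iint R(z)Q(z')\,\phi\{g_i(z)+g_{i'}(z')\}f_i(z)f_{i'}(z')\,dz\,dz'.$$

*If (S.3) holds and $k$ is large, then $|L_{01}-L_{10}|\le k^{-k}$.*

*Proof.* Consider the power series $M_i^R(t)=\int Re^{tg_i}f_i$ and $v_i(t)=E(e^{tV_i})$, and put $D^R=v_0M_0^R-v_1M_1^R$. When $R(z)=z^l$, independence shows that the coefficient of $t^j$ in $D^R$ is $l!(\theta^0_{lj}-\theta^1_{lj})$. For the given $R$ and $Q$, the coefficients of $D^R$ and $D^Q$ up to order $k$ are therefore bounded by $C^kk^{-4k}$. Now

$$M_0^RM_1^Q-M_1^RM_0^Q=\frac{D^RM_1^Q-D^QM_1^R}{v_0}.$$

The coefficients of $M_1^Q$, $M_1^R$ and $1/v_0$ up to order $k$ are bounded by $C^k$. Hence those of the left side are bounded by $C^kk^{-4k}$. Its $j$th coefficient, multiplied by $j!$, is the value of $L_{01}-L_{10}$ for $\phi(y)=y^j$. Summing over the coefficients of $\phi$ gives the bound $C^kk^{-3k}$. ∎

We now prove a converse to the construction of Section 3. If a set omits a fixed proportion of many octaves using few intervals, polynomials can concentrate away from it on a scale finer than $1/k$. Let

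$$\mathcal J=\{j:k^{-3/4}\le2^{-j}\le k^{-1/2}\},\qquad J=\#\mathcal J\asymp\log k,\qquad A_j=(2^{-j-1},2^{-j}).$$

**Lemma 4.** *Let $O$ be a union of at most $N\le(\log k)^3$ intervals. Suppose that $|O\cap A_j|\ge|A_j|/3$ for at least $J/2$ indices $j\in\mathcal J$. Put*

$$\Lambda=\exp\Big\{\frac{c_0(\log k)^2}{N+\log k}\Big\},$$

*where $c_0>0$ is a small absolute constant. For large $k$ there is a polynomial $P$ of degree at most $k/2$ such that*

*(i) $|P(z)|\le2/|z|$ for almost all $z\in[-2,2]\setminus O$;*

*(ii) $|P|\le e^{\sqrt k}$ on $[-2,2]$;*

*(iii) $\int_0^{75/(k\Lambda)}P^2\ge k\Lambda/9000$.*

*Proof.* Put $\tau=k^{-3/4}/2$. Intersect $O$ with $(\tau,k^{-1/2})$, and alter it at finitely many points so that it consists of open intervals with disjoint closures. Let $E=[-2,2]\setminus O$ and $m=\lfloor k/2\rfloor$. Take $T$, $E^*$ and $\omega$ as in Section S1, and define

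$$P(z)=\frac{T(z)-T(0)}z.$$

Property (i) is immediate.

For (ii), put $\epsilon=k^{-1/2}$. The set $E$ contains $[-2,-\epsilon]\cup[\epsilon,2]$. The Green function of the latter set is $\frac12G_{[\epsilon^2,4]}(z^2)$, which on $[-\epsilon,\epsilon]$ is at most $\frac12\log\{(2+\epsilon)/(2-\epsilon)\}\le\epsilon$. Thus $|T|\le e^{\sqrt k/2}$ on $[-2,2]$. Markov's inequality and the mean value theorem give (ii).

For (iii), we first show that

$$\omega(0)\ge\Lambda/2. \tag{S.5}$$

Comparison with $G_{[-2,2]}$ gives $\omega(x)\ge(4-x^2)^{-1/2}\ge1/2$, so each band has length at most $2\pi/m$. Therefore $O^*=O\setminus E^*$ consists of at most $2N$ intervals, and $|O\setminus O^*|\le2\pi N/m=o(k^{-3/4})$. It follows that $|O^*\cap A_j|\ge2^{-j}/8$ for at least $J/2$ indices.

Let $\mathcal I_j$ be the set of components of $O^*\cap A_j$, let $n_j$ be their number, and put

$$s_j=\frac{4^j}8\sum_{I\in\mathcal I_j}|I|^2\le1.$$

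For the indices just found, $s_j\ge1/(512n_j)$. Since $\sum n_j\le2N+J$, the Cauchy–Schwarz inequality gives

$$\sum_{j\in\mathcal J}s_j\ge\frac{J^2}{2048(2N+J)}. \tag{S.6}$$

For $I=(a-h,a+h)$ and $\operatorname{Im}z\ge0$, define

$$v_I(z)=\operatorname{Im}\big[\{(z-a)^2-h^2\}^{1/2}-(z-a)\big],$$

where the root is asymptotic to $z-a$ at infinity. Extend $v_I$ by symmetry to the lower half-plane. It is continuous, is harmonic off the real axis, and vanishes on $\mathbb R\setminus I$ and at infinity. Its upward normal derivative is $-1$ on $I$. At real $x$ outside the closure of $I$, that derivative is

$$\frac{|x-a|}{\{(x-a)^2-h^2\}^{1/2}}-1\ge\frac{h^2}{2(x-a)^2}.$$

In particular, the normal derivative of $\sum_{I\in\mathcal I_i}v_I$ is at least $s_i$ on $[0,2^{-i-1})$.

With all indices restricted to $\mathcal J$, put

$$\mu_j=\frac12\prod_{i<j}(1+s_i)=\frac12+\sum_{i<j}\mu_is_i,\qquad u=G_{[-2,2]}+\sum_j\mu_j\sum_{I\in\mathcal I_j}v_I.$$

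On an interval $I\in\mathcal I_j$, the upward normal derivative of $u$ is at least $\frac12+\sum_{i<j}\mu_is_i-\mu_j=0$. On the rest of the real axis, apart from finitely many points, every term has nonnegative normal derivative. Since $u$ is continuous, symmetric and harmonic off the axis, it is subharmonic.

Furthermore, $u$ vanishes on $E^*$ and equals $\log|z|+O(1)$ at infinity. The maximum principle gives $u\le G_{E^*}$. Comparing normal derivatives at 0 yields

$$\omega(0)\ge\frac12+\sum_j\mu_js_j=\frac12\prod_j(1+s_j)\ge\frac12\exp\Big(\frac12\sum_js_j\Big).$$

Together with (S.6), this proves (S.5).

In the upper half-plane, $G_{E^*}$ is the Poisson integral of its boundary values, and these vanish on $[-\tau,\tau]$. Hence $\omega(x)=\pi^{-1}\int G_{E^*}(t)(t-x)^{-2}\,dt$ for $|x|<\tau$. This shows that $4/9\le\omega(x)/\omega(0)\le4$ for $|x|\le\tau/2$.

Put $a_*=m\omega(0)\ge k\Lambda/5$. The interval $[0,15/a_*]$ lies in $[0,\tau/2]$ and is covered by adjoining bands. On it we may write $T=\cos\vartheta$, with $4a_*/9\le\vartheta'\le4a_*$. The phase $\vartheta$ then runs through a full period. On at least a third of that period, $|T-T(0)|\ge1/2$. The corresponding values of $z$ form a set of measure at least $1/(2a_*)$, on which $|P|\ge a_*/30$. Thus $\int_0^{15/a_*}P^2\ge a_*/1800$, which implies (iii). ∎

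**Lemma 5.** *If (S.3) holds and $k$ is large then, for all $\delta$ with $(\log k)^{-2}\le\delta\le2$,*

$$\big|\{x:|\Delta(x)|>\delta\}\big|\le\frac C{k\delta}\exp(-c\,\delta^{1/2}\log k).$$

*Proof.* Put $\eta=\delta/26$. Cut $[-1,1]$ into $N\le C/\delta$ open intervals, called cells, on each of which both $g_0$ and $g_1$ oscillate by at most $\eta$. Call a cell *close* if $|\Delta|\le3\eta$ throughout it. On every other cell $|\Delta|>\eta$, so by Lemma 2 the other cells have total length at most $C/(k\eta)=o(k^{-3/4})$.

Take $\Lambda$ as in Lemma 4 and put $d=C_1/(k\Lambda)$, with $C_1\ge75$ a large constant. We claim that every $x$ with $|\Delta(x)|>\delta$ lies within $d$ of an endpoint of a cell.

Suppose that some such $x$ does not. By reflecting the interval and exchanging the triples, we may assume that $x\le0$ and $\Delta(x)>\delta$. Put $y_0=\{g_0(x)+g_1(x)\}/2$. On the cell $I_x$ containing $x$,

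$$g_0\ge y_0+12\eta,\qquad g_1\le y_0-12\eta.$$

Every close cell is of at least one of two types: either $g_1\le y_0+3\eta$ throughout, or $g_0\ge y_0-3\eta$ throughout. In each interval $x+A_j$, $j\in\mathcal J$, the cells of one type cover at least a third of the length. The same type does so for at least $J/2$ indices.

Replacing the two triples by $(f_1,-g_1,-V_1)$ and $(f_0,-g_0,-V_0)$, in that order, preserves (S.3) and $\Delta$ and exchanges the types. We may therefore assume that it is the first type. Let $x+O$ be the union of the close cells of that type, and take $P$ from Lemma 4.

Some close cell $I_*$ has length at least $1/N$. On it, $g_0$ and $g_1$ are both within $4\eta$ of a constant $y_1$. For $z'\in I_*$ we then have

$$\begin{aligned}g_0(z)+g_1(z')&\ge y_0+y_1+8\eta&&\text{if }z\in I_x,\\ g_1(z)+g_0(z')&\le y_0+y_1+7\eta&&\text{if }z\in I_x\cup(x+O).\end{aligned} \tag{S.7}$$

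Let $\phi$ be the Bernstein polynomial of degree $k$, on $[-2,2]$, of the indicator of $(y_0+y_1+7.5\eta,\infty)$. Let $Q$ be the Bernstein polynomial of degree $k$, on $[-1,1]$, of the indicator of the middle half of $I_*$. Both take values in $[0,1]$ on these intervals.

Put $\varepsilon=\exp(-k^{3/4})$. Since $\eta$ and $|I_*|$ are at least $c(\log k)^{-2}$, Hoeffding's inequality gives the following bounds for large $k$.

- We have $\phi\ge1/2$ at the sums in the first line of (S.7), and $\phi\le\varepsilon$ at those in the second.
- We have $Q\le\varepsilon$ off $I_*$, and $Q\ge1/2$ on the middle quarter of $I_*$. In particular, $Q_*=\int_{I_*}Q\ge1/(8N)$.

Apply Lemma 3 with $R(z)=P(z-x)^2$. The integrands are nonnegative and $I_x\supset[x-d,x+d]$, so (iii) gives

$$L_{01}\ge\frac{b^2k\Lambda Q_*}{18000}.$$

In $L_{10}$, consider first the region where $z'\notin I_*$ or $z\in I_x\cup(x+O)$. By (ii) it contributes at most $4b^{-2}\varepsilon e^{2\sqrt k}$. On the remaining region, $|z-x|\ge d$ and (i) applies. Therefore

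$$L_{10}\le\frac{8Q_*}{b^2d}+\frac{4\varepsilon e^{2\sqrt k}}{b^2}=\frac{8k\Lambda Q_*}{b^2C_1}+o(1).$$

Since $k\Lambda Q_*\to\infty$, these bounds contradict Lemma 3 when $C_1$ is large enough. This proves the claim.

The set in the lemma thus has measure at most $2(N+1)d\le C/(k\delta\Lambda)$. In the stated range of $\delta$,

$$\log\Lambda\ge c\min\{\delta(\log k)^2,\log k\}\ge c\,\delta^{1/2}\log k.\qquad∎$$

To finish, put $\delta_0=(\log k)^{-2}$. Lemmas 2 and 5 give

$$\begin{aligned}\int|\Delta|^q&\le\delta_0^{q-1}\int|\Delta|+\int_{\delta_0}^2q\delta^{q-1}\big|\{|\Delta|>\delta\}\big|\,d\delta\\&\le\frac{C\delta_0^{q-1}}k\Big(1+\int_1^\infty t^{q-2}e^{-c\sqrt t}\,dt\Big).\end{aligned}$$

This is (S.4), and Theorem 1(a) follows. ∎

### S5. Upper bounds in Theorems 2 and 3

*Theorem 2(a).* Use (2.1) with $j\in\{0,1\}$ only. When $E(V|X)=0$, these moments depend only on $(f,g)$, and the variance bounds in Section S4 still hold. Lemma 2 and the bound $|\Delta|\le2$ give risk $O(\lambda_n)$. ∎

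*Theorem 3.* The integrated absolute bias of $\hat m_l$ is at most $\int|\chi-I_{(0,3]}|\le Ch$. Since $|\psi|\le Ch^{-\beta-1}$, its standard deviation is at most $k!\,C^kh^{-\beta-1}n^{-1/2}=k!\,C^kh$. Define

$$D_y=I(\tilde g>y)-I(g>y),\qquad e(y)=\sum_{l=0}^k\Big|\int x^lD_y(x)f(x)\,dx\Big|.$$

We have $S(\tilde g)\le S(g)+1/n$. The triangle inequality and Assumption A1(b) now give

$$E\int_{-1}^1e(y)\,dy\le k!\,C^kn^{-a},\qquad a=\min\{\alpha,1/(2\beta+4)\}. \tag{S.8}$$

By the coarea formula, for almost every $y$ the sets $\{g>y\}$ and $\{\tilde g>y\}$ are finite unions of intervals, up to null sets. Their total number $N(y)$ of endpoints in $(-1,1)$ satisfies $\int N(y)\,dy\le2$. The levels with $N(y)>k$ therefore have measure at most $2/k$.

If $N(y)\le k$, there is a monic polynomial $P$ of degree at most $k$, with all zeros in $[-1,1]$, such that $PD_y$ has one sign almost everywhere. The absolute values of its coefficients sum to at most $2^k$, so $\int|PD_y|f\le2^ke(y)$. At distance at least $k^{-q-1}$ from its zeros, $|P|\ge k^{-(q+1)k}$. Hence

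$$\int|D_y|\le2k^{-q}+b^{-1}2^kk^{(q+1)k}e(y). \tag{S.9}$$

Finally,

$$|\tilde g(x)-g(x)|=\int_{-1}^1|D_y(x)|\,dy\le\frac2k+R(x),$$

where $R(x)\le2$ is the contribution of the levels with $N(y)\le k$. If $\gamma<a/(q+2)$, then (S.8) and (S.9) give

$$E\int R\le4k^{-q}+C^kk^{(q+2)k}n^{-a}=O(k^{-q}).$$

Since $R^q\le2^{q-1}R$, the risk is $O(k^{-q})=O(\lambda_n^q)$. ∎
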